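\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\veps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arcsinh}{arcsinh}

\title{Spencer's Theorem for Quadratic Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that any $N$ real $n\times n$ matrices $A_j$ of operator norm at most one
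admit a sign vector $x$ with $|x^\T A_jx-\Tr A_j|=O(\sqrt{n\log(2+N/n)})$ for all $j$.
This extends Spencer's theorem from linear to quadratic forms, and the proof relies
on the Matrix Spencer theorem. We also obtain, for every $n$, a binary sequence of
length $n$ whose aperiodic autocorrelations at nonzero shifts are all $O(\sqrt n)$,
even when summed over an arbitrary interval.
\end{abstract}

\section{Introduction}

We write $\norm A$, $\norm A_F$ and $\norm A_*$ for the operator, Frobenius and trace
norms, and $\lesssim$ for inequality up to a universal constant.
Spencer's theorem~\cite{Spe85} balances linear forms in $n$ signs. The Matrix Spencer
theorem of Akbas and Sra~\cite{AS26}, whose proof was simplified by Bansal and
Kook~\cite{BK26}, allows matrix coefficients, but it is still linear in the signs.
We use it to prove a nonlinear discrepancy theorem.

\begin{thm}[Quadratic Spencer]\label{thm:main}
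Let $A_1,\dots,A_N\in\R^{n\times n}$ satisfy $\norm{A_j}\le1$. Then there is
$x\in\{-1,1\}^n$ with
\[
\max_{j\le N}\,|x^\T A_jx-\Tr A_j|\lesssim\sqrt{n\log(2+N/n)}\,.
\]
\end{thm}

For uniformly random signs, $x^\T A_jx$ has mean $\Tr A_j$, and a union bound gives
deviation $O(\sqrt{n\log(2N)})$. The theorem removes the logarithm when $N=O(n)$.
Spencer's bound is the special case of the forms
$\sum_{i\le n/2}a_{ji}\,x_ix_{i+\lfloor n/2\rfloor}$ with $|a_{ji}|\le1$. Hence the
standard lower bounds for that problem (see~\cite{Mat99}) show that
Theorem~\ref{thm:main} is optimal for $2\le n\le N\le2^n$.
We actually prove two stronger statements.

\begin{thm}\label{thm:refined}
Let $A_1,\dots,A_n\in\R^{n\times n}$ satisfy $\norm{A_j}\le1$.
\begin{enumerate}
\item (Small Frobenius norm.) If $\norm{A_j}_F^2\le m$ for all $j$, where
$1\le m\le n$, then there is $x\in\{-1,1\}^n$ with
$\max_j|x^\T A_jx-\Tr A_j|\lesssim\sqrt{m\log(2n/m)}+\log(2n/m)$.
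\item (Intervals.) There is $x\in\{-1,1\}^n$ such that
$\bigl|\sum_{i\in J}\bigl(x_i(A_jx)_i-(A_j)_{ii}\bigr)\bigr|\lesssim\sqrt n$
for every $j$ and every interval $J\subseteq[n]$.
\end{enumerate}
\end{thm}

To deduce Theorem~\ref{thm:main}, pad with zeros so that both the number and the size
of the matrices are $\max(N,n)$, and apply part~1 with $m=n$. If the logarithm exceeds
$n$, use the trivial bound $2n$ instead.

The autocorrelations of a sequence are quadratic forms, so we obtain the following.

\begin{cor}[Binary sequences]\label{cor:seq}
Let $n,K\ge1$.
\begin{enumerate}
\item There is $x\in\{-1,1\}^n$ with
$\bigl|\sum_{i=a}^{b}x_ix_{i+h}\bigr|\lesssim\sqrt n$ for all $h\ge1$ and
$1\le a\le b\le n-h$.
\item There are $x^1,\dots,x^K\in\{-1,1\}^n$ with
$\bigl|\sum_{i=1}^{n-h}x^k_ix^l_{i+h}\bigr|\lesssim\sqrt{n\log(2K)}$ for all
$k,l\in[K]$ and $0\le h<n$, except when $k=l$ and $h=0$.
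\end{enumerate}
\end{cor}

\begin{proof}
For part~1, apply Theorem~\ref{thm:refined}(2) to the shift matrices. In part~2 there
are at most $K^2n$ forms in $Kn$ variables, each given by a traceless matrix with
$\norm A\le1$ and $\norm A_F^2\le n$. Pad to size $K^2n$ and apply
Theorem~\ref{thm:refined}(1) with $m=n$, or the trivial bound $n$ if $\log(2K^2)>n$.
\end{proof}

\paragraph{Earlier work.}
The maximum over $h\ge1$ of $|\sum_{i=1}^{n-h}x_ix_{i+h}|$ is the \emph{peak sidelobe
level} of $x$. Moon and Moser~\cite{MM68} showed in 1968 that it can be
$O(\sqrt{n\log n})$. The later bounds that we know of, including Schmidt's explicit
construction~\cite{Sch12}, have the same order, while numerical
evidence~\cite{DJ07} suggested that $O(\sqrt n)$ is attainable; see the
survey~\cite{Sch16}.\footnote{The recent ultraflat Littlewood
polynomials~\cite{OAI26} have autocorrelations that are $o(\sqrt n)$ in root mean
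square. This does not control the largest one.}
Corollary~\ref{cor:seq} gives $O(\sqrt n)$. We do not claim that this is optimal for
the peak sidelobe level. It is optimal for the maximum over all intervals, which is
the order-two \emph{correlation measure} of Mauduit and S\'ark\"ozy~\cite{MS97}: Alon,
Kohayakawa, Mauduit, Moreira and R\"odl~\cite{AKMMR06} proved a lower bound of
$\Omega(\sqrt n)$ for every sequence. So the minimum of this measure is
$\Theta(\sqrt n)$. Likewise, part~2 has the order of the Welch bound~\cite{Wel74} for
each fixed $K\ge2$. For real vectors $x$, Barvinok and Rudelson~\cite{BR22} give a
condition for solving the equations $x^\T A_jx=\Tr A_j$ exactly, which holds for about
$\sqrt n$ random equations.

Our results concern scalar forms of degree two. We leave open the cases of higher
degree and of matrix-valued quadratic forms.

\paragraph{AI disclosure.} This paper, including its proofs, was written by an AI system.

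\section{Correlated Resampling}\label{sec:resampling}

Partial coloring does not apply directly, as the constraints are not convex in $x$.
We work with the matrix $xx^\T$ instead. For random $x$, we show that all the
excessive deviations are accounted for by a single matrix $D$ of small operator norm.
Such a $D$ can be cancelled in expectation, by resampling some of the signs with
correlations proportional to $-D$. This creates a new random error, which we treat in
the same way. The fraction of resampled signs halves in each round, so the errors are
summable.\footnote{Splitting an error into a bounded part and a small remainder, and
iterating, is familiar from Kashin representations~\cite{LV10}. Cancelling a small
defect in a quadratic equation by adding an oscillation goes back to
Nash~\cite{Nas54}.}

\paragraph{Normalization.}
Call a matrix \emph{hollow} if it is symmetric with zero diagonal. Let $A^\circ$ be
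$(A+A^\T)/2$ with its diagonal set to zero. Then $\norm{A^\circ}\le2\norm A$,
$\norm{A^\circ}_F\le\norm A_F$, and $x^\T Ax-\Tr A=x^\T A^\circ x$ for every sign
vector $x$. So we may assume that our matrices are hollow. For a finite family $\cA$
of hollow $n\times n$ matrices, define the seminorm
\[
\norm X_{\cA}:=\max_{A\in\cA}|\inner{A,X}|\,,\qquad\text{where }\inner{A,X}=\Tr(AX)\,.
\]
It ignores the diagonal of $X$. Our goal is to make $\norm{xx^\T}_{\cA}$ small.
For vectors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ denote the $\ell_2$, $\ell_1$
and $\ell_\infty$ norms.

\subsection{Signs with Prescribed Correlations}

Let $\Lambda$ be hollow with $\norm\Lambda\le1/4$. We define a law $\mu_\Lambda$ on
$\{-1,1\}^n$ by inverting a correlation function entrywise, as in Krivine's
rounding~\cite{Kri79}. Set $\Gamma_{il}=\arcsinh(e\Lambda_{il})$, draw
$g\sim N(0,I+\Gamma)$, and put $u_i=\sin g_i$. Given $g$, let $s_1,\dots,s_n$ be
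independent signs with means $u_1,\dots,u_n$. Then $\mu_\Lambda$ is the law of $s$.

\begin{lem}\label{lem:signs}
We have $\norm\Gamma<1$, so $\mu_\Lambda$ is well defined. Moreover, $\E s=0$,
$\E s_is_l=\Lambda_{il}$ for $i\ne l$, and
\begin{equation}\label{eq:subg}
\E e^{\inner{\theta,s}}\le e^{3|\theta|^2/2}\qquad\text{for all }\theta\in\R^n\,.
\end{equation}
\end{lem}

\begin{proof}
The operator norm is submultiplicative for entrywise products, and the Taylor
coefficients of $\arcsinh$ and $\arcsin$ agree up to sign. Hence
$\norm\Gamma\le\arcsin(e/4)<1$. By symmetry $\E s=\E u=0$, and for $i\ne l$,
\[
\E s_is_l=\tfrac12\,\E[\cos(g_i-g_l)-\cos(g_i+g_l)]=e^{-1}\sinh\Gamma_{il}=\Lambda_{il}\,.
\]
As $u$ is a $\sqrt2$-Lipschitz function of a standard Gaussian vector, Gaussian
concentration gives $\E e^{\inner{\theta,u}}\le e^{|\theta|^2}$. Hoeffding's lemma
gives $\E[e^{\inner{\theta,s-u}}\mid g]\le e^{|\theta|^2/2}$, and \eqref{eq:subg} follows.
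\end{proof}

\subsection{The Rounds}

Let $T=\lceil\log_2n\rceil$ and $p_t=2^{-t}$. Start from any sign vector $x_0$ and
$D_0=0$. Round $t=0,\dots,T$ receives a sign vector $x_t$ and a symmetric matrix $D_t$
with $\norm{D_t}\le p_t^2/8$. Let $\cF_t$ denote the history before this round. The
round has three steps, and it uses fresh randomness.
\begin{enumerate}
\item Draw $s_t\sim\mu_{\Lambda_t}$, where $\Lambda_t=-(1-p_t)^2p_t^{-2}D_t^\circ$.
Note that $\norm{\Lambda_t}\le1/4$.
\item Put each $i\in[n]$ in a set $R_t$ independently with probability $p_t$. Let
$x_{t+1}$ agree with $s_t$ on $R_t$, and with $x_t$ elsewhere.
\item Let $E_t=x_{t+1}x_{t+1}^\T-\E[x_{t+1}x_{t+1}^\T\mid\cF_t]$. Choose $D_{t+1}$, with
a fixed rule for ties, to attain the \emph{residual} $\res_{p_t}(E_t)$, where
\[
\res_p(E):=\min\{\norm{E-D}_{\cA}:\ D\text{ symmetric},\ \norm D\le p^2/32\}\,.
\]
\end{enumerate}
The output is $x=x_{T+1}$. Each round samples one Gaussian vector and solves one
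semidefinite program. The Matrix Spencer theorem enters only in the analysis.

By Lemma~\ref{lem:signs}, off the diagonal we have
\[
\E[x_{t+1}x_{t+1}^\T\mid\cF_t]=(1-p_t)^2x_tx_t^\T+p_t^2\Lambda_t=(1-p_t)^2\,(x_tx_t^\T-D_t)\,.
\]
Therefore
\[
\norm{x_{t+1}x_{t+1}^\T-D_{t+1}}_{\cA}\le(1-p_t)^2\,\norm{x_tx_t^\T-D_t}_{\cA}+\res_{p_t}(E_t)\,.
\]
For $t=0$ the first term vanishes, since $p_0=1$. Also $\norm{D_{T+1}}\le1/n$, so
$|\inner{A,D_{T+1}}|\le\norm A$ for every $A$. Summing over the rounds gives
\begin{equation}\label{eq:sum}
\E\norm{xx^\T}_{\cA}\le\sum_{t=0}^T\E\res_{p_t}(E_t)+\max_{A\in\cA}\norm A\,.
\end{equation}

\paragraph{Residual Bounds.}
We need only one property of $E_t$. Call a random symmetric matrix $E$
\emph{$p$-tame}, where $0<p\le1$, if for every fixed hollow $B$ and every $q>0$,
\begin{equation}\label{eq:tame}
\Pr\Bigl[\,|\inner{B,E}|>C_0\bigl(\sqrt{pq}\,\norm B_F+q\,\norm B\bigr)\Bigr]\le2e^{-q}\,.
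\end{equation}
Here $C_0$ is a universal constant, fixed by the next lemma.

\begin{lem}[Concentration]\label{lem:tame}
For any family $\cA$ and any $0\le t\le T$, the matrix $E_t$ is $p_t$-tame.
\end{lem}

This is an inequality of Hanson--Wright type, and we prove it in \S\ref{app:tame}.
The main step is the following estimate.

\begin{lem}[Absorption]\label{lem:absorb}
Let $\cA$ consist of $n$ hollow $n\times n$ matrices with $\norm{A_j}\le1$ and
$\norm{A_j}_F^2\le m$, where $1\le m\le n$. If $E$ is $p$-tame, then
\[
\E\res_p(E)\lesssim\sqrt{pmH}+H\,,\qquad\text{where }H=\log\frac{2n}{pm}\,.
\]
\end{lem}

A union bound gives this estimate with $\log(2n)$ in place of $H$, already for $D=0$.
The gain comes from the freedom to choose $D$.

\paragraph{Finishing the Proof.}
We deduce Theorem~\ref{thm:refined}(1). Let $H_0=\log(2n/m)$. If $m<\sqrt n$, then
$\log(2n)\lesssim H_0$. In this case the uniform sign vector $x_1$ already works, by
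Lemma~\ref{lem:tame} and a union bound. If $m\ge\sqrt n$, then \eqref{eq:sum} and the
two lemmas give
\[
\E\norm{xx^\T}_{\cA}\lesssim\sum_{t=0}^T\Bigl(\sqrt{2^{-t}m\,(H_0+t)}+H_0+t\Bigr)
\lesssim\sqrt{mH_0}+\log^2(2n)\lesssim\sqrt{mH_0}\,.
\]

\subsection{Proving Absorption via Matrix Spencer}

Write $A(r)=\sum_jr_jA_j$, where $A_j$ ranges over $\cA$, and let $\veps=p^2/32$.
The trace norm is dual to the operator norm, so the minimax theorem gives
\begin{equation}\label{eq:dual}
\res_p(E)=\max_{|r|_1\le1}\ \bigl[\inner{A(r),E}-\veps\,\norm{A(r)}_*\bigr]\,.
\end{equation}
We will write $r=r_*+(r-r_*)$, where $r_*$ lies in a finite set and $r-r_*$ has small
entries. The penalty $\veps\norm{A(r)}_*$ will pay for $r_*$. We begin with the
remainder.

\subsubsection{Flat Coefficients}

Call a vector $v$ \emph{$k$-flat} if $|v|_1\le2$ and $|v|_\infty\le2/k$.

\begin{lem}\label{lem:flat}
Let $B_1,\dots,B_N$ be hollow, with $\norm{B_j}\le a$ and $\norm{B_j}_F\le b$. Let
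$1\le k\le N$ and $h=\log(eN/k)$. If $E$ is $p$-tame, then
\[
\E\sup_{v\text{ $k$-flat}}\ \sum_jv_j\inner{B_j,E}\lesssim b\sqrt{ph}+ah\,.
\]
For $k=1$, this also bounds $\E\max_j|\inner{B_j,E}|$.
\end{lem}

\begin{proof}
Let $\tau=C_0(b\sqrt{ph}+ah)$ and $Y_j=|\inner{B_j,E}|$. By \eqref{eq:tame},
$\Pr[Y_j>w\tau]\le2e^{-wh}$ for $w\ge1$. As $h\ge1$, this gives
$\E(Y_j-\tau)_+\le2\tau e^{-h}\le\tau k/N$. The supremum is at most
$2\tau+\frac2k\sum_j(Y_j-\tau)_+$, whose expectation is at most $4\tau$.
\end{proof}

\subsubsection{Rounding the Coefficients}

We use Matrix Spencer in the following form.

\begin{thm}[\cite{AS26,BK26}]\label{thm:ms}
For any $s$ real symmetric $n\times n$ matrices $B_i$ with $\norm{B_i}\le1$, there are
signs $\sigma_i$ with $\norm{\sum_i\sigma_iB_i}\lesssim s^{1/2}+n^{1/3}s^{1/6}$.
\end{thm}

For $s\le n$, this is the partial coloring bound of~\cite[\S2]{BK26}, summed over the
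rounds. It also follows from the stronger estimate~\cite[Theorem~1.3]{AS26}. For
$s>n$, pad the matrices to size $s$. It matters to us that the bound is smaller than
$\sqrt n$ by a power of $s/n$.\footnote{For the peak sidelobe level alone, the matrices
are compressions of commuting circulants, and Spencer's classical theorem could be
used here instead.}

Say that $z$ is a \emph{$k$-rounding} of $r\in\R^N$ if $z\in k^{-1}\Z^N$,
$|z|_1\le|r|_1$ and $|z-r|_\infty\le1/k$. For integers $1\le k\le N$,
\begin{equation}\label{eq:count}
\#\{z\in k^{-1}\Z^N:\ |z|_1\le1\}\le\binom{2N+k}{k}\le(3eN/k)^k\,.
\end{equation}

\begin{lem}\label{lem:round}
Let $B_1,\dots,B_N$ be symmetric $n\times n$ matrices, let $|r|_1\le1$, and let
$k\le n$ be a power of two.
\begin{enumerate}
\item If all $\norm{B_j}\le a$, then $r$ has a $k$-rounding $z$ with
$\norm{\sum_j(z_j-r_j)B_j}\lesssim a\,n^{1/3}k^{-5/6}$.
\item If all $\norm{B_j}_F\le b$, then $r$ has a $k$-rounding $z$ with
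$\norm{\sum_j(z_j-r_j)B_j}_F\lesssim b\,k^{-1/2}$.
\end{enumerate}
\end{lem}

This follows from Theorem~\ref{thm:ms} by a standard argument, given in \S\ref{app:round}.

\subsubsection{Chaining with a Trace Norm Penalty}

We now chain in the operator norm, as is usual for suprema of quadratic
forms~\cite{KMR14}. The extra point is to represent each cell by its element of least
trace norm. The inequality $\norm\Delta_F^2\le\norm\Delta_*\norm\Delta$ then lets us
charge the Frobenius term in \eqref{eq:tame} to the penalty. For $1\le k\le n$, set
\[
q_k=k\log(en/k)\,,\qquad\beta_k=\sqrt n\,(k/n)^{1/7}\,,\qquad\delta_k=\beta_k/q_k\,.
\]
As $1/7<1/6$, we have
\begin{equation}\label{eq:saving}
n^{1/3}k^{-5/6}\log^2(en/k)\lesssim\delta_k\,.
\end{equation}

\begin{lem}[Chaining]\label{lem:chain}
Let $\cA$ be any finite family of hollow $n\times n$ matrices, and let $k_*\le n$ be a
power of two. Let $\cR$ be a compact set of coefficient vectors on which
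$\norm{A(r)}\lesssim\delta_1$. Suppose that, at each scale $k=1,2,4,\dots,k_*$, the set
$\cR$ is a union of $e^{O(q_k)}$ compact cells, and that
$\norm{A(r)-A(r')}\lesssim\delta_k$ whenever $r,r'$ lie in a common cell.

Then each $r\in\cR$ can be assigned a point $r_*$, in a common cell of scale $k_*$
with $r$, such that for every $p$-tame $E$ and every $0<\veps\le1$,
\[
\E\sup_{r\in\cR}\ \bigl[\inner{A(r_*),E}-\veps\,\norm{A(r)}_*\bigr]\lesssim\beta_{k_*}/\veps\,.
\]
\end{lem}

\begin{proof}
In each nonempty cell, fix a point that minimizes $\norm{A(\cdot)}_*$. For $r\in\cR$,
let $r^{(k)}$ be the fixed point of some cell of scale $k$ that contains $r$. Put
$r_*=r^{(k_*)}$, $r^{(1/2)}=0$, and $\Delta_k=A(r^{(k)})-A(r^{(k/2)})$. Then
$A(r_*)=\sum_k\Delta_k$.

For $k\ge2$ we have $q_{k/2}\le q_k$ and $\delta_{k/2}\le2\delta_k$. So at every scale
$\Delta_k$ takes $e^{O(q_k)}$ values as $r$ varies, and
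$\norm{\Delta_k}\lesssim\delta_k$. By minimality,
$\norm{\Delta_k}_*\le2\norm{A(r)}_*$. Hence
\[
\norm{\Delta_k}_F^2\lesssim\delta_k\,\norm{A(r)}_*\,.
\]
Let $W$ be the maximum of
$|\inner{\Delta,E}|/(\sqrt{q_k}\,\norm\Delta_F+q_k\norm\Delta)$ over all scales $k$ and
all nonzero values $\Delta$ of $\Delta_k$ (and $W=0$ if there are none). For $w\ge1$,
apply \eqref{eq:tame} with $q=wq_k$ and take a union bound. This gives
$\Pr[W>C_0w]\le\sum_k2e^{(C-w)q_k}$ for a universal $C$. As $q_k\ge k$, it follows that
$\E W^2\lesssim1$.

Now $q_k\delta_k=\beta_k$ grows geometrically with the scale. Thus, for all $r\in\cR$,
\[
\inner{A(r_*),E}\lesssim W\sum_k\Bigl(\sqrt{\beta_k\norm{A(r)}_*}+\beta_k\Bigr)
\lesssim W\Bigl(\sqrt{\beta_{k_*}\norm{A(r)}_*}+\beta_{k_*}\Bigr)\,.
\]
By AM--GM, the left side is at most
$\veps\norm{A(r)}_*+O\bigl((W^2/\veps+W)\,\beta_{k_*}\bigr)$. Taking expectations
proves the lemma.
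\end{proof}

\subsubsection{Combining the Estimates}

We prove Lemma~\ref{lem:absorb}. Let $\kappa=n\,(pm/n)^{21}$. If $\kappa<1$, then
$\log(en)\lesssim H$, and we take $D=0$ and use Lemma~\ref{lem:flat} with $k=1$.
Otherwise, let $k_*$ be the largest power of two that is at most $\kappa$. Then
\[
\log(en/k_*)\lesssim H\qquad\text{and}\qquad\beta_{k_*}\le\sqrt n\,(pm/n)^3\le p^3\sqrt m\,.
\]

Let $\cR$ be the unit ball of $\ell_1^n$, on which $\norm{A(r)}\le1\lesssim\delta_1$.
At scale $k$, each $z\in k^{-1}\Z^n\cap\cR$ defines the cell
\[
\bigl\{r\in\cR:\ |r-z|_\infty\le1/k,\ \ \norm{A(r-z)}\le C\,n^{1/3}k^{-5/6}\bigr\}\,.
\]
For a suitable universal $C$, these cells cover $\cR$ by Lemma~\ref{lem:round}(1). By
\eqref{eq:count} and \eqref{eq:saving}, they satisfy the hypotheses of
Lemma~\ref{lem:chain}. Moreover, $r-r_*$ is $k_*$-flat. We split
$A(r)=A(r_*)+A(r-r_*)$ in \eqref{eq:dual}, and apply Lemmas~\ref{lem:chain}
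and~\ref{lem:flat} to the two parts. This gives
\[
\E\res_p(E)\lesssim\beta_{k_*}/\veps+\sqrt{pmH}+H\lesssim p\sqrt m+\sqrt{pmH}+H\,.
\]
As $H\ge\log2$, the first term is dominated by the second. \qed

\section{Intervals}\label{sec:intervals}

We now prove Theorem~\ref{thm:refined}(2), by running the same rounds on a larger
family. After padding with zeros, assume that $n=4^L$. For $0\le\ell\le L$, split $[n]$
into $4^\ell$ intervals of equal length, called the \emph{blocks of level $\ell$}. Let
$P_J$ be the coordinate projection onto $J$, and put $w_\ell=(\ell+1)^2$. We take
\[
\cA=\bigl\{\tfrac12w_\ell\,(P_JA_j)^\circ:\ j\in[n],\ 0\le\ell\le L,\ J\text{ a block of level }\ell\bigr\}\,.
\]
Level $\ell$ contributes $n4^\ell$ matrices. Each has operator norm at most $w_\ell$,
and Frobenius norm at most $w_\ell2^{-\ell}\sqrt n\lesssim\sqrt n$.

\begin{lem}\label{lem:absorb2}
For this family, if $1/(2n)\le p\le1$ and $E$ is $p$-tame, then
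\[
\E\res_p(E)\lesssim\sqrt{pn\log(2/p)}+\log^4(2n)\,.
\]
\end{lem}

\paragraph{Finishing the Proof.}
By \eqref{eq:sum} and Lemmas~\ref{lem:tame} and~\ref{lem:absorb2}, some sign vector
$x$ has $\norm{xx^\T}_{\cA}\lesssim\sqrt n+\log^5(2n)\lesssim\sqrt n$. The sum in
Theorem~\ref{thm:refined}(2) equals $x^\T(P_JA_j)^\circ x$, which is additive in $J$.
Every initial segment of $[n]$ is a disjoint union of at most three blocks of each
level, and every interval is a difference of two initial segments. As
$\sum_\ell1/w_\ell<\infty$, the theorem follows.

\medskip
It remains to prove Lemma~\ref{lem:absorb2}. If $np^{21}<1$, then
$\log(2n)\lesssim\log(2/p)$. As $|\cA|\le2n^2$, we can take $D=0$ and use
Lemma~\ref{lem:flat} with $k=1$. So assume that $np^{21}\ge1$. We bound
\eqref{eq:dual} in two steps, with $A(r)$ now denoting a combination of the members
of the new family $\cA$.

\paragraph{Putting Each Level on a Grid.}
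Let $k_\ell=n2^{-\ell}$, and let $\cR$ be the finite set of vectors $z$ with
$|z|_1\le1$ whose level-$\ell$ coordinates lie in $k_\ell^{-1}\Z$ for every $\ell$.
Given $r$ with $|r|_1\le1$, apply Lemma~\ref{lem:round}(2) to each level, with
$k=k_\ell$. This gives $z\in\cR$ with
\[
\norm{A(r-z)}_*\le\sqrt n\,\norm{A(r-z)}_F
\lesssim\sqrt n\sum_\ell w_\ell\,2^{-\ell}\sqrt{n/k_\ell}\lesssim\sqrt n\,.
\]
So replacing $r$ by $z$ changes the penalty by $O(\veps\sqrt n)$. The level-$\ell$ part
of $r-z$ is $k_\ell$-flat. Hence Lemma~\ref{lem:flat}, with $h=\log(e\,8^\ell)$, gives
\[
\E\sup_r\inner{A(r-z),E}
\lesssim\sum_{\ell=0}^Lw_\ell\Bigl(2^{-\ell}\sqrt{pn\,(\ell+1)}+\ell+1\Bigr)
\lesssim\sqrt{pn}+\log^4(2n)\,.
\]
Both errors are within the claimed bound. Thus it suffices to bound the maximum in
\eqref{eq:dual} over $z\in\cR$.

\paragraph{Chaining.}
Let $k_*$ be the largest power of two that is at most $np^{21}$. At scale $k$, call
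level $\ell$ \emph{coarse} if $k_\ell\le k$, and \emph{fine} otherwise. The fine levels
have $2^\ell<n/k$. So they contain at most $n\,(n/k)^2$ matrices, each of norm
$O(\log^2(en/k))$.

For each $z\in\cR$, fix a $k$-rounding of its fine part as in
Lemma~\ref{lem:round}(1). Put two vectors in the same cell if they have the same coarse
part and the same rounding. By \eqref{eq:count}, the logarithm of the number of cells
is at most
\[
k\log\bigl(3e\,(n/k)^3\bigr)+\sum_{\ell:\,k_\ell\le k}k_\ell\log(3e\,8^\ell)\lesssim q_k\,.
\]
Within a cell, $\norm{A(z)-A(z')}\lesssim\delta_k$ by \eqref{eq:saving}. Also
$\norm{A(z)}\le w_L\lesssim\delta_1$. So Lemma~\ref{lem:chain} applies, and gives
\[
\E\sup_{z\in\cR}\ \bigl[\inner{A(z_*),E}-\veps\norm{A(z)}_*\bigr]
\lesssim p^3\sqrt n/\veps\lesssim p\sqrt n\,.
\]
Finally, $z-z_*$ is $k_*$-flat and supported on the levels that are fine at scale
$k_*$. We apply Lemma~\ref{lem:flat} to these levels, padded with zero matrices to
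$N=n\,(n/k_*)^2$. Here $a=w_L$, $b\lesssim\sqrt n$ and $h\lesssim\log(2/p)$, so
\[
\E\sup_{z\in\cR}\inner{A(z-z_*),E}\lesssim\sqrt{pn\log(2/p)}+\log^3(2n)\,.
\]
Adding the last two bounds proves Lemma~\ref{lem:absorb2}. \qed

\appendix

\section{Concentration of the Errors}\label{app:tame}

We prove Lemma~\ref{lem:tame}. The argument adapts the decoupling proof of the
Hanson--Wright inequality~\cite{RV13}; see~\cite{Zho19} for a version with independent
sparse entries.

\paragraph{The iterates are subgaussian.}
We claim that $x_{t+1}$ satisfies \eqref{eq:subg}. Condition on all the sets
$R_0,\dots,R_T$. Let $J_a$ be the set of coordinates whose last resampling, up to round
$t$, occurs in round $a$. As $R_0=[n]$, these sets partition $[n]$, and
\[
\inner{\theta,x_{t+1}}=\sum_{a=0}^t\inner{P_{J_a}\theta,s_a}\,.
\]
Given all the sets and $s_0,\dots,s_{a-1}$, the vector $s_a$ still has law
$\mu_{\Lambda_a}$. Applying \eqref{eq:subg} for $a=t,t-1,\dots,0$ proves the claim. By
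Jensen's inequality, every conditional expectation of $x_{t+1}$ also satisfies
\eqref{eq:subg}.

Next, let $y$ be any random vector satisfying \eqref{eq:subg}, and let $M$ be a fixed
matrix with $\norm M^2\le1/12$ and singular values $\sigma_i$. With $\gamma$ an
independent standard Gaussian vector,
\begin{equation}\label{eq:square}
\E e^{|My|^2}=\E e^{\sqrt2\,\inner{M^\T\gamma,y}}\le\E e^{3|M^\T\gamma|^2}
=\prod_i(1-6\sigma_i^2)^{-1/2}\le e^{6\norm M_F^2}\,.
\end{equation}

\paragraph{Splitting the error.}
Fix $t$, and write $p=p_t$, $\cF=\cF_t$ and $x'=x_{t+1}$. Let $g$, $u$ and $\Gamma$ be
as in the construction of $s_t$. Given $\cF$ and $g$, the coordinates of $x'$ are
independent, with mean
\[
y=(1-p)\,x_t+p\,u\,.
\]
For hollow $B$, this gives $\E[x'^\T Bx'\mid\cF,g]=y^\T By$. Hence
$\inner{B,E_t}=Y_1+Y_2$, where
\[
Y_1=y^\T By-\E[y^\T By\mid\cF]\qquad\text{and}\qquad Y_2=x'^\T Bx'-y^\T By\,.
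\]
In the next two steps we assume that $|\lambda|\norm B\le1/28$.

\paragraph{Bounding $Y_1$.}
Write $g=(I+\Gamma)^{1/2}\gamma$ with $\gamma$ standard Gaussian. Given $\cF$, the
function $f(\gamma)=y^\T By$ is smooth and Lipschitz, with
$|\nabla f|^2\le8p^2|By|^2$. The Maurey--Pisier inequality~\cite{Pis86} states that
$\E e^{\lambda(f-\E f)}\le\E e^{\pi^2\lambda^2|\nabla f|^2/8}$. We apply it given
$\cF$, and then use \eqref{eq:square} for $y$. This gives
\[
\E e^{\lambda Y_1}\le\E e^{10p^2\lambda^2|By|^2}\le e^{60p^2\lambda^2\norm B_F^2}\,.
\]

\paragraph{Bounding $Y_2$.}
Let $\zeta=x'-y$. Given $\cF$ and $g$, the coordinate $x'_i$ differs from $(x_t)_i$
with probability at most $p$. So if $\tilde\zeta_i$ is a conditionally independent copy
of $\zeta_i$, then $\zeta_i-\tilde\zeta_i$ is symmetric, takes values in $\{0,\pm2\}$,
and is nonzero with probability at most $2p$. By Jensen's inequality, for real $v$,
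\begin{equation}\label{eq:sparse}
\E[e^{v\zeta_i}\mid\cF,g]\le1+2p\,(\cosh2v-1)\le1+p\,(e^{4v^2}-1)\,.
\end{equation}
Let $S$ be a uniformly random subset of $[n]$. As $B$ is hollow,
\[
Y_2=2\,\zeta^\T By+\zeta^\T B\zeta=4\,\E_S\inner{P_S\zeta,\,By_S}\,,
\qquad\text{where }y_S:=y+P_{S^c}\zeta\,.
\]
By convexity, it suffices to bound $\E e^{4\lambda\inner{P_S\zeta,By_S}}$ for each
fixed $S$. Note that $y_S=\E[x'\mid\cF,g,P_{S^c}x']$, so $y_S$ satisfies
\eqref{eq:subg}. Let $Q$ be an independent random set that contains each coordinate
independently with probability $p$. We integrate out $P_S\zeta$ by \eqref{eq:sparse},
and then apply \eqref{eq:square} for each fixed $Q$. This gives
\[
\E e^{4\lambda\inner{P_S\zeta,By_S}}\le\E e^{64\lambda^2|P_QBy_S|^2}
\le\E e^{384\lambda^2\norm{P_QB}_F^2}=\prod_i\bigl(1+p\,(e^{a_i}-1)\bigr)\,,
\]
where $a_i=384\lambda^2\sum_lB_{il}^2\le1/2$. As $e^{a_i}-1\le2a_i$, we conclude that
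$\E e^{\lambda Y_2}\le e^{768p\lambda^2\norm B_F^2}$.

\medskip
By Cauchy--Schwarz, $\E e^{\lambda\inner{B,E_t}}\le e^{2000p\lambda^2\norm B_F^2}$
whenever $|\lambda|\norm B\le1/56$. The Chernoff bound now gives \eqref{eq:tame}. \qed

\section{Rounding by Halving}\label{app:round}

We prove Lemma~\ref{lem:round}, using the digit-by-digit rounding of Lov\'asz, Spencer
and Vesztergombi~\cite{LSV86}; see~\cite{RR22} for its use in sparsifying convex
combinations. Fix a norm on matrices and a nondecreasing function $\phi$. Suppose that
any $s$ of the matrices $B_j$ have a signed sum of norm at most $\phi(s)$.

Let $r\in s^{-1}\Z^N$ with $|r|_1\le1$, where $s\ge2k$ is a power of two. The set
$S=\{j:sr_j\text{ is odd}\}$ has size at most $s$. Choose signs $\sigma_j$ on $S$ such
that $\sum_{j\in S}\sigma_jB_j$ has norm at most $\phi(s)$. By reversing all of them if
necessary, we can ensure that $\sum_{j\in S}\sigma_j\sgn(r_j)\le0$. Now add
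$\sigma_j/s$ to $r_j$ for each $j\in S$. The new vector lies in $(s/2)^{-1}\Z^N$, and
its $\ell_1$ norm has not increased.

Repeating this step until the denominator is $k$ gives a $k$-rounding $z$ of $r$, for
which $\sum_j(z_j-r_j)B_j$ has norm at most
\[
\sum_{s=2k,4k,8k,\dots}\phi(s)/s\,.
\]
For general $r$, truncate the coordinates towards zero to finer and finer dyadic grids.
Only finitely many $z$ can occur, and one that occurs infinitely often works for $r$.

For part~1, Theorem~\ref{thm:ms} allows $\phi(s)=Ca\,(s^{1/2}+n^{1/3}s^{1/6})$. The sum
is then $O(a\,n^{1/3}k^{-5/6})$, as $k\le n$. For part~2, random signs allow
$\phi(s)=b\sqrt s$, and the sum is $O(b\,k^{-1/2})$. \qed

\end{document}
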